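# A SHARP THRESHOLD FOR VERIFYING THE INDEX CONDITION IN NONSMOOTH INVERSE FUNCTION THEOREMS

Claude

*Autonomous unpublished manuscript*

The inverse function theorems of Pang–Ralph and Gowda require a coherently oriented differential and topological index $\pm1$. In this article, we study the cost of verifying the second condition when the first is known to hold. Let $\kappa$ bound the ratio of the largest to the smallest singular value occurring in the Bouligand differential. For $PC^1$-functions, the index condition is automatic when $\kappa\le2$. We show that for every fixed $\kappa>2$, verifying it takes a number of local queries exponential in the dimension $n$, even for piecewise linear functions and randomized algorithms. For explicitly given piecewise linear functions, it cannot then be done in polynomial time unless NP = RP. For positively homogeneous semismooth functions and $\kappa$ above an absolute constant $\kappa_0$, the number of queries needed lies between $\frac12(\kappa/\kappa_0)^{n-1}$ and $\lceil24\kappa^{n-1}\rceil$.

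*Keywords:* Inverse function theorem; Semismooth; Piecewise linear; Degree; Coherent orientation; Complexity

## 1 INTRODUCTION

In this article, we prove lower bounds that limit how far the degree-theoretic inverse function theorems can be improved. Gowda [8, Theorem 2] showed that an $H$-differentiable function $f$ on $\mathbb R^n$ has a Lipschitzian inverse near $x^*$ if

(a) it has a compact valued, upper semicontinuous $H$-differential $T$ that contains the Fréchet derivative wherever the latter exists,

(b) the matrices in $T(x^*)$ have positive determinants, and

(c) $\operatorname{index}(f,x^*)=1$.

(The negatively oriented case is symmetric.) For a semismooth function, one may take for $T$ the Bouligand differential $\partial_Bf$. The conditions are then also necessary, up to orientation [8, Corollary 4 and Theorem 3]. The piecewise smooth ($PC^1$) case is due to Pang and Ralph [16].

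Condition (b) concerns a set of matrices, and can often be read off from the structure of a problem. One would like either to remove condition (c) or to replace it by an equivalent condition that can be checked. It can be removed for $C^1$-functions, in Clarke's theorem [3], and for normal maps of polyhedral sets [17]. Further sufficient conditions are given in Refs. [12,13]. The result closest to ours is that of Kauranen, Luisto and Tengvall [11], which we state in terms of the *condition number*
$$\kappa(T):=\max_{A\in T}\|A\|\cdot\max_{A\in T}\|A^{-1}\|$$
of a compact set $T$ of nonsingular matrices. A locally Lipschitzian function is locally invertible at $x^*$ whenever $\partial_Bf(x^*)$ is coherently oriented and has condition number less than 2. The planar winding map $z\mapsto z^2/|z|$ shows that the constant 2 cannot be increased.

The winding map is easy to recognize, however. It leaves open the possibility that (c) has an efficient test whenever the condition number is moderate. We rule this out. Our results, for $n\ge3$, are as follows.

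- For $2<\kappa\le3$, consider the positively oriented piecewise linear functions with condition number at most $\kappa$. A randomized algorithm that decides (c) at the origin for these functions must inspect the function at $\frac13\exp(c(\kappa-2)^5n)$ or more nonzero points, where $c>0$ is an absolute constant (Theorem 1). For $\kappa\le2$, condition (c) is automatic for all $PC^1$-functions (Proposition 1). So the threshold is exactly 2.
- For positively homogeneous semismooth functions and large $\kappa$, both the number of inspections needed and the largest possible index grow like $\kappa^{n-1}$, up to an absolute constant factor in $\kappa$ (Theorem 2).
- If a piecewise linear function is given by a circuit, the test is intractable for every fixed $\kappa>2$ unless NP = RP. For a larger absolute constant, deciding (c) is coNP-hard and computing the index is #P-hard (Theorem 3).

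Boult and Sikorski [2] obtained exponential lower bounds for computing the degree of general Lipschitzian functions, with no requirement on the orientation or the invertibility of the derivatives. Recognizing a **P**-matrix [4] and deciding the injectivity of a ReLU layer [7] are coNP-complete. In these two problems, the difficulty lies in checking the orientation or the rank of the pieces. In our instances, all pieces are known in advance to be positively oriented and well conditioned, and only the index is in question.

We borrow several devices. Hiding a feature by a random rotation is standard in oracle complexity [15]. Packing a sphere with caps to obtain Lipschitzian maps of large degree is described by Gromov [9, Chapter 2], although those maps are not coherently oriented. Error correcting codes are used to build hard Euclidean fixed point problems in Ref. [18], and medians are used to suppress rounding errors in circuits in Ref. [5]. The main new ingredient is a coherently oriented function of index two, with condition number arbitrarily close to 2, that equals the identity outside an exponentially small cone.

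## 2 PRELIMINARIES

Vectors carry the Euclidean norm and matrices the operator norm. We write $S$ for the unit sphere of $\mathbb R^n$, $\mu$ for the uniform probability measure on $S$, and $\operatorname{mid}$ for the median of three numbers. A *piecewise linear* function is a continuous selection of finitely many linear maps. *Homogeneous* means positively homogeneous of degree one.

### 2.1 Bouligand Differentials

For a locally Lipschitzian $f$, the set $\partial_Bf(x)$ consists of all limits of $f'(x^k)$, where $x^k\to x$ through points of differentiability. As in Ref. [8], $f$ is *semismooth* if at every $x$,
$$f(y)-f(x)-V(y-x)=o(\|y-x\|)\qquad(y\to x,\ V\in\partial_Bf(y)).$$
We use the following facts about a $PC^1$-function $f$, that is, a function that is locally a continuous selection of finitely many $C^1$-functions [8,16,19].

- $f$ is semismooth, and compositions of $PC^1$-functions are $PC^1$.
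- $\partial_Bf(x)$ consists of the derivatives at $x$ of the essentially active selection functions. Hence it may be computed from any dense set of points of differentiability.
- The directional derivative $h=f'(x;\cdot)$ is piecewise linear with matrices in $\partial_Bf(x)$, and $f(x+y)=f(x)+h(y)+o(\|y\|)$.

### 2.2 The Index of a Homogeneous Function

For $n\ge2$, let $\mathcal S(n,\kappa)$ be the set of homogeneous semismooth functions $f:\mathbb R^n\to\mathbb R^n$ such that $\partial_Bf(0)$ consists of matrices with positive determinant and has condition number at most $\kappa$. Let $\mathcal P(n,\kappa)$ be the set of its piecewise linear members. By homogeneity, $\partial_Bf(0)$ is the closure of the set of all derivatives of $f$.

We note a fact from linear algebra.

- Suppose that $A$ has singular values in $[m,M]$, where $m>0$, and that $Ax=y\ne0$. Let $\Pi_y$ be the orthogonal projection onto $y^\perp$. Then $\Pi_yA:x^\perp\to y^\perp$ has singular values in $[m,M]$, because its inverse is $\Pi_xA^{-1}$. With the induced orientations, its determinant is $(\|x\|/\|y\|)\det A$.

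Let $f\in\mathcal S(n,\kappa)$, with all singular values in $[m,M]$ and $M/m\le\kappa$. Since $f'(x)x=f(x)$ at points of differentiability, we have $m\le\|f\|\le M$ on $S$. Put $\hat f:=f/\|f\|:S\to S$. By the fact above, the derivative of $\hat f$ at almost every $x$ has singular values in
$$\big[\,m/\|f(x)\|,\ M/\|f(x)\|\,\big]\subseteq[1/\kappa,\kappa].\tag{1}$$
Its determinant is $J_f(x):=\det f'(x)/\|f(x)\|^n$. The index of $f$ at the origin is the degree of $\hat f$. The integral formula for the degree of a Lipschitzian map [6] therefore gives
$$\operatorname{index}(f,0)=\int_SJ_f\,d\mu,\qquad0<J_f\le\kappa^{n-1}.\tag{2}$$
Thus the index is an integer between 1 and $\kappa^{n-1}$. (Bounds of this kind are known for mappings of bounded length distortion [14].) By Corollary 4 of Ref. [8] and homogeneity, $f$ is a homeomorphism if its index is one. Otherwise, it is not one-to-one in any neighborhood of the origin.

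Formula (2) has the following consequence.

- (Additivity) Suppose that $f_1,\dots,f_j\in\mathcal S(n,\kappa)$ have their singular values in a common interval $[m,M]\ni1$ with $M/m\le\kappa$. Suppose also that they equal the identity outside closed cones that pairwise meet only at the origin. Then $F(x):=x+\sum_i(f_i(x)-x)$ belongs to $\mathcal S(n,\kappa)$, and
$$\operatorname{index}(F,0)-1=\sum_i\big(\operatorname{index}(f_i,0)-1\big).\tag{3}$$

Indeed, near each nonzero point $F$ coincides with the identity or with one $f_i$, so that $J_F-1=\sum_i(J_{f_i}-1)$.

### 2.3 Queries

A *query* at $x\ne0$ returns the germ of $f$ at $x$. In particular, it returns $f(x)$, $\partial_Bf(x)$, and all directional derivatives at $x$. (The origin is excluded because the germ there determines $f$.) Algorithms may be adaptive and randomized, and only queries are counted. An algorithm *decides* a question on a class of functions if, for each member of the class, it answers correctly with probability at least $2/3$.

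**LEMMA 1** *Suppose that $f$ equals the identity outside a closed cone $C$ with $\mu(C\cap S)\le p$. An algorithm that decides whether its input is the identity or one of the functions $x\mapsto Uf(U^Tx)$, with $U$ orthogonal, makes at least $1/(3p)$ queries in the worst case.*

*Proof* Suppose that it makes at most $Q$ queries. Choose $U$ from the Haar measure, and run the algorithm on the identity and on $Uf(U^T\cdot)$ with the same random seed. The queries of the first run are independent of $U$, so each lies in $UC$ with probability at most $p$. If none lies in $UC$, the two runs coincide. Their answers differ with probability at least $1/3$, and hence $Qp\ge1/3$. ■

Orthogonal conjugation preserves the index and the classes $\mathcal S(n,\kappa)$ and $\mathcal P(n,\kappa)$.

### 2.4 Circuits

A *circuit* is a straight-line program on real inputs whose operations are addition, multiplication by a rational constant, and the maximum of two numbers. Its size is the length of its binary description. Minima, absolute values and $\operatorname{mid}$ are obtained from these operations. By the max-min representation [19], every piecewise linear function with rational matrices is computed by a circuit.

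We need a piecewise linear substitute for the norm. It is built from planar approximations, as in Ref. [1].

**LEMMA 2** *There is a function $N:\mathbb R^n\to\mathbb R$ with Lipschitz constant one such that $\|x\|/2\le N(x)\le\|x\|$, and a circuit for $N$ can be constructed in time polynomial in $n$.*

*Proof* Consider the rational unit vectors $\pm(1-r^2,2r)/(1+r^2)$, where $r=j/n$ and $j=-n,\dots,n$. Consecutive ones make an angle of at most $2/n$. Let $\nu(y)$ be the largest of their inner products with $y\in\mathbb R^2$. Then $\nu$ has Lipschitz constant one, and $\nu(y)\ge\cos(1/n)\|y\|$.

Put $N_1:=|x_1|$, $N_j:=\nu(N_{j-1},x_j)$, and $N:=N_n$. By induction, $N$ has Lipschitz constant one and $N(x)\ge\cos^n(1/n)\|x\|\ge\|x\|/2$. ■

### 2.5 Condition Numbers up to Two

Part (a) below restates the theorem of Ref. [11]. Part (b) adds the endpoint for $PC^1$-functions, by the familiar reduction of piecewise affine problems to the plane [13,19].

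**PROPOSITION 1** *Let $f$ be locally Lipschitzian, and let $\partial_Bf(x^*)$ be positively oriented with condition number $\kappa$. Then $\operatorname{index}(f,x^*)=1$ if either* (a) *$\kappa<2$, or* (b) *$f$ is $PC^1$ and $\kappa\le2$.*

*Proof* The case $n=1$ is clear, so let $n\ge2$.

(a) It is shown in Ref. [11] that a locally Lipschitzian map is a local homeomorphism if, almost everywhere, its derivative has positive determinant and singular values in $[1/L,L]$ for a fixed $L<\sqrt2$. By the upper semicontinuity of $\partial_Bf$, this applies to a positive multiple of $f$ near $x^*$.

(b) The function $h=f'(x^*;\cdot)$ belongs to $\mathcal P(n,2)$, and by homotopy invariance its index at the origin is $\operatorname{index}(f,x^*)$. We show by induction on $n$ that every $h\in\mathcal P(n,2)$ has index one. After scaling, its singular values lie in $[1,2]$.

Let $n=2$. By (1), $J_h\le2/\|h\|\le2$ on $S$. If the index were at least 2, then (2) would force $\|h\|=1$ on $S$. Each matrix of $h$ would then preserve lengths on an open sector, and so be orthogonal. This gives $J_h=1$, a contradiction.

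Let $n\ge3$ and $x\ne0$. For small $y$ we have $h(x+y)=h(x)+g(y)$, where $g=h'(x;\cdot)$. Every matrix $A$ of $g$ satisfies $Ax=h(x)$, whence
$$g(y+tx)=g(y)+th(x).$$
By Section 2.2, the map $\Pi_{h(x)}g:x^\perp\to h(x)^\perp$ belongs to $\mathcal P(n-1,2)$ in suitable orthonormal coordinates. It is one-to-one by induction, and therefore so is $g$. Thus $h$ is locally one-to-one away from the origin, and $\hat h$ is a covering map of $S$. As $S$ is simply connected, $\hat h$ is a homeomorphism. ■

## 3 A LOWER BOUND FOR EVERY CONDITION NUMBER ABOVE TWO

All our examples start from one construction. Let $0<\delta\le1$. We call a piecewise linear function $\Psi:\mathbb R^2\times\mathbb R\to\mathbb R^2$ with rational matrices a *$\delta$-profile* if

(i) $\Psi(u,\rho)=0$ whenever $\|u\|\le\delta\rho$, and

(ii) the planar map $u\mapsto u+\Psi(u,0)$ vanishes only at the origin and has index two there.

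For an $n\times2$ matrix $E$ with orthonormal columns, we define
$$f_E(x):=x+E\,\Psi\big(E^Tx,\ N(x-EE^Tx)\big).\tag{4}$$
In the orthogonal coordinates $u=E^Tx$ and $l=x-EE^Tx$, this reads
$$f_E(u,l)=\big(u+\Psi(u,N(l)),\ l\big).$$

**LEMMA 3** *For a $\delta$-profile, $f_E$ is piecewise linear and has index two at the origin. Moreover, $f_E(x)=x$ whenever $\|E^Tx\|\le\delta\|x\|/3$.*

*Proof* Replace $N$ by $\theta N$, where $0\le\theta\le1$. A zero of the resulting map has $l=0$, and then $u=0$ by (ii). At $\theta=0$, the map is the product of the planar map in (ii) and an identity map. So the index is two.

If $\|u\|\le\delta\|x\|/3$, then $\|l\|\ge2\|x\|/3$ and $N(l)\ge\|x\|/3$. Hence (i) applies. ■

**THEOREM 1** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$ and $0<\varepsilon\le1$.*

(a) *There are a rational $\delta\ge\varepsilon^{5/2}/60000$ and a $\delta$-profile, both depending only on $\varepsilon$, such that $f_E\in\mathcal P(n,2+\varepsilon)$ for every $E$.*

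(b) *An algorithm that decides on $\mathcal P(n,2+\varepsilon)$ whether $\operatorname{index}(f,0)=1$ makes at least $\frac13\exp(c\varepsilon^5n)$ queries in the worst case.*

*Proof* The idea is to take a winding map in the $u$-plane and to move its branch point away from $u=0$ by a small multiple of $N(l)$. The map is then linear near $u=0$, where it can be corrected to the identity at little cost in conditioning.

*Step 1* We construct a piecewise linear winding map. Choose $\alpha\in[\sqrt\varepsilon/8,\sqrt\varepsilon/4]$ with rational cosine and sine, and put
$$a:=\frac{\cos2\alpha}{\cos\alpha},\qquad\lambda:=\frac{2\cos\alpha}{a},\qquad\tau:=\tan\alpha.$$
Then $1-\varepsilon/8\le a\le1$, so $2/a\le2+\varepsilon/3$. Also, $\sqrt\varepsilon/8\le\tau\le1$.

Identify $\mathbb R^2$ with $\mathbb C$. Divide the unit circle by finitely many rational points into arcs of length at most $2\alpha$, one of which runs from $e^{-i\alpha}$ to $e^{i\alpha}$. Let $w(\zeta):=\zeta^2/a$ at the division points, and extend $w$ linearly to each sector. Then $w$ has rational matrices and index two.

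On a sector of half-angle $\beta\le\alpha$, the matrix of $w$ is, up to rotations on both sides,
$$\frac1a\operatorname{diag}\Big(\frac{\cos2\beta}{\cos\beta},\ 2\cos\beta\Big).$$
Since $\cos2\beta/\cos\beta$ decreases with $\beta$, all matrices of $w$ have positive determinant and singular values in $[1,2+\varepsilon/3]$. Furthermore,
$$w(s,t)=(s,\lambda t)\qquad\text{if }|t|\le\tau s.\tag{5}$$

*Step 2* We define the profile. Choose a rational $\eta\in[\varepsilon/50,\varepsilon/25]$. For $u=(s,t)$, let
$$b:=\eta\max\{0,\ \tau\eta\rho-|s|-|t|\},$$
and define $\Psi$ by
$$u+\Psi(u,\rho):=w(s+\eta\rho,\,t)-\big(\eta\rho,\ (\lambda-1)\operatorname{mid}\{-b,t,b\}\big).$$
At $\rho=0$ the right side is $w(u)$, which gives (ii).

If $b>0$, then $|t|<\tau\eta\rho-|s|\le\tau(s+\eta\rho)$. By (5),
$$u+\Psi(u,\rho)=\big(s,\ \lambda t-(\lambda-1)\operatorname{mid}\{-b,t,b\}\big).\tag{6}$$
Put $\delta:=\eta^2\tau/3\ge\varepsilon^{5/2}/60000$. If $\rho>0$ and $\|u\|\le\delta\rho$, then $|s|+|t|\le\eta^2\tau\rho/2$, and so $b\ge\eta^2\tau\rho/2\ge|t|$. The median in (6) is then $t$, and $\Psi(u,\rho)=0$. Since also $\Psi(0,0)=0$, we have (i).

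*Step 3* We estimate the condition number. The linear pieces of $u+\Psi(u,\rho)$ are of three kinds.

- Where $b=0$, the piece is $Au+\eta\rho(Ae_1-e_1)$, with $A$ a matrix of $w$ and $e_1=(1,0)$.
- Where $b>0$ and $|t|\le b$, it is $u$.
- Where $0<b<|t|$, it is $\operatorname{diag}(1,\lambda)u\pm\big(0,\ (\lambda-1)\eta(\tau\eta\rho\pm s\pm t)\big)$.

Each piece has the form $Au+L(u,\rho)$, where $\det A>0$, the singular values of $A$ lie in $[1,2+\varepsilon/3]$, and $L$ is linear with $\|L\|\le4\eta$.

The map $(u,l)\mapsto(u,N(l))$ has Lipschitz constant one. Therefore every matrix in $\partial_Bf_E(0)$ is within $4\eta\le0.16\,\varepsilon$ of some $\operatorname{diag}(A,I)$. It has positive determinant, and its singular values lie in
$$[\,1-0.16\,\varepsilon,\ \ 2+0.5\,\varepsilon\,].\tag{7}$$
Since $(2+\varepsilon)(1-0.16\,\varepsilon)\ge2+0.52\,\varepsilon$, we have (a).

*Step 4* By Lemma 3, $f_E$ has index two and equals the identity outside the cone $C=\{x:\|E^Tx\|\ge\delta\|x\|/3\}$. Under $\mu$, the variable $\|E^Tx\|^2$ has the beta distribution with parameters $1$ and $(n-2)/2$. Hence
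$$\mu(C\cap S)=(1-\delta^2/9)^{(n-2)/2}\le\exp(-\delta^2n/54).$$
Item (b) now follows from Lemma 1. ■

*Remark* Let $T$ be the set of all matrices with positive determinant and singular values in the interval (7). For the identity and for every rotated copy of $f_E$, this set contains the Bouligand differential at every point. It is thus a common, constant $H$-differential satisfying conditions (a) and (b) of the introduction, and the lower bound holds even if the algorithm is given $T$. By considering $f(x)-y$, we get the same bound for the index condition in the implicit function theorem [8, Theorem 4].

## 4 LARGE CONDITION NUMBERS

The function of Theorem 1 differs from the identity in a wide neighborhood of a plane. With a larger condition number, the difference can be confined to a neighborhood of a ray.

**LEMMA 4** *There are a $1$-profile and an absolute constant $K$ such that, for all $n\ge3$ and all $E$:*

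(a) *the matrices of $f_E$ have positive determinant and singular values in $[K^{-1/2},K^{1/2}]$;*

(b) *$f_E(x)=x$ unless $x$ makes an angle less than $1/2$ with the first column of $E$.*

*Proof* Let $z:\mathbb R^2\to\mathbb R^2$ be the identity outside the sector $|t|<s$. Inside it, put
$$z(1,\,-1+2j/5):=i^j(1-i)\qquad(j=0,\dots,5),$$
and extend linearly to the five subsectors. Each subsector is mapped onto a right-angled sector with its orientation preserved. The image of a circle turns through $3\pi/2+5\pi/2=4\pi$, so $z$ has index two.

With $D:=\operatorname{diag}(1,4)$, define
$$\Psi(u,\rho):=D^{-1}(z-\mathrm{id})(Du-4\rho e_1).$$
This vanishes unless $|t|+\rho<s/4$, and $u+\Psi(u,0)=D^{-1}z(Du)$. So $\Psi$ is a $1$-profile.

If $f_E(x)\ne x$, then $\|(t,l)\|\le|t|+2N(l)<s/2$. This proves (b).

In the coordinates $(u,l)$, the matrices of $f_E$ have the form
$$\begin{bmatrix}B&yg^T\\0&I\end{bmatrix}.$$
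Here $\|g\|\le1$, and $(B,y)$ comes from a fixed finite list with $\det B>0$. These matrices and their inverses are bounded independently of $n$ and $E$, which proves (a). ■

**THEOREM 2** *Let $\kappa_0:=12K^2$. Suppose that $n\ge3$, $\kappa\ge\kappa_0$, and $d$ is an integer with $2\le d\le(\kappa/\kappa_0)^{n-1}$.*

(a) *Some function in $\mathcal S(n,\kappa)$ has index $d$ at the origin.*

(b) *Consider the functions in $\mathcal S(n,\kappa)$ whose index is either one or at least $d$. The least worst-case number $Q$ of queries that suffices to decide which case holds satisfies*
$$\frac{(\kappa/\kappa_0)^{n-1}}d\ \le\ Q\ \le\ \Big\lceil\frac{48\,\kappa^{n-1}}d\Big\rceil.$$

*Proof*

*Step 1* We shrink the cone of Lemma 4. Let $f=f_E$ be as in that lemma, let $v$ be the first column of $E$, and put $r:=\kappa_0/\kappa\le1$. Let $p:[0,\pi]\to[0,\pi]$ be affine on $[0,1]$ and on $[1,\pi]$, with $p(0)=0$, $p(1)=r$, and $p(\pi)=\pi$. Its slopes lie in $[r,3/2]$. Define a homeomorphism $\sigma$ of $S$ by
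$$\sigma(v\cos\theta+\omega\sin\theta):=v\cos p(\theta)+\omega\sin p(\theta)\qquad(\omega\perp v,\ \|\omega\|=1).$$
Near $\pm v$, this map is linear in geodesic normal coordinates. So $\sigma$ and $\sigma^{-1}$ are $PC^1$, and they preserve orientation.

The singular values of $\sigma'$ are $p'(\theta)$ and $\sin p(\theta)/\sin\theta$. We have
$$\tfrac2\pi\min\{\theta,\pi-\theta\}\le\sin\theta\le\min\{\theta,\pi-\theta\},$$
so these singular values lie in $[r/2,3]$. For $\theta<1$ they lie in $[r,2r]$, where the lower bound comes from the concavity of the sine.

The map $\Theta:=\sigma\circ\hat f\circ\sigma^{-1}$ has degree two and is the identity outside the cap of angular radius $r/2$ about $v$. On the open cap of radius $r$, its three factors have singular values in $[r/2,3]$, in $[1/K,K]$ by (1), and in $[1/(2r),1/r]$. Hence, almost everywhere on $S$, the derivative $\Theta'$ has positive determinant and singular values in
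$$[\,1/(4K),\ 3K/r\,].\tag{8}$$

Let $g(x):=\|x\|\,\Theta(x/\|x\|)$, with $g(0):=0$. The singular values of $g'$ are those of $\Theta'$ together with 1, so they also lie in (8). The function $g$ is Lipschitzian, and it is $PC^1$ away from the origin. It is semismooth at the origin because $Vx=g(x)$ for all $V\in\partial_Bg(x)$. The ratio of the endpoints in (8) is $\kappa$. Thus $g\in\mathcal S(n,\kappa)$, and $g$ has index two.

*Step 2* We prove (a) and the lower bound. A cap of angular radius $\theta$ has measure
$$\frac{\int_0^\theta\sin^{n-2}t\,dt}{\int_0^\pi\sin^{n-2}t\,dt}\le\frac{\theta^{n-1}}2,\tag{9}$$
since the denominator is at least $2\int_0^{\pi/2}\sin^{n-2}t\,\cos t\,dt=2/(n-1)$.

Take a maximal set of points of $S$ with mutual angles greater than $r$. The closed caps of radius $r$ about them cover $S$, so by (9) there are at least $2r^{1-n}\ge d$ points. Place rotated copies of $g$ at $d-1$ of them. The corresponding closed caps of radius $r/2$ are disjoint, so (3) yields a function in $\mathcal S(n,\kappa)$ of index $d$. This proves (a).

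That function is the identity outside a closed cone of measure at most $\frac d2(r/2)^{n-1}$. By Lemma 1,
$$Q\ge\frac{2^n}{3d}\,r^{1-n}\ge\frac{(\kappa/\kappa_0)^{n-1}}d.$$

*Step 3* We prove the upper bound. Given an input $f$, average $J_f$ over $Q$ independent uniform points of $S$, and answer "index one" if the average is less than $3d/4$. If the index is $j$, then by (2) the average has mean $j$ and variance at most $j\kappa^{n-1}/Q$.

A wrong answer requires a deviation of at least $d/4$ when $j=1$, and of at least $j/4$ when $j\ge d$. In both cases, Chebyshev's inequality bounds its probability by $16\kappa^{n-1}/(dQ)$. This is at most $1/3$ when $Q\ge48\kappa^{n-1}/d$. ■

*Remark* The case $d=2$ is the verification of the index condition. Step 3 does not use the restrictions $\kappa\ge\kappa_0$ and $d\le(\kappa/\kappa_0)^{n-1}$. Together with Theorem 1, it shows that for every fixed $\kappa>2$ this verification takes $2^{\Theta(n)}$ queries, on $\mathcal P(n,\kappa)$ as well as on $\mathcal S(n,\kappa)$. Item (a) shows that the bound $\kappa^{n-1}$ on the index is sharp up to a factor in $\kappa$ that does not depend on the dimension.

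## 5 EXPLICITLY GIVEN FUNCTIONS

In this section, the algorithm receives a circuit for $f$, together with the promise that $f\in\mathcal P(n,\kappa)$. We use two known results.

- (Guruswami and Sudan [10]) Given $H\subseteq\mathbb F_q^2$ and positive integers $k,t$ with $t^2>k|H|$, one can list all polynomials over $\mathbb F_q$ of degree less than $k$ whose graphs contain at least $t$ points of $H$, in time polynomial in $q$ and $k$.
- (Valiant and Vazirani [20]) Unless NP = RP, no randomized polynomial time algorithm decides satisfiability for all Boolean formulas having at most one satisfying assignment.

**LEMMA 5** *Fix a $\delta$-profile with $\delta$ rational. From a Boolean formula $\varphi$ in $k$ variables, one can construct in polynomial time a dimension $n$ and a circuit for*
$$F(x)=x+\sum_{\xi:\ \varphi(\xi)=1}\big(f_{E_\xi}(x)-x\big)\qquad(x\in\mathbb R^n).\tag{10}$$
*Here the $E_\xi$, for $\xi\in\{0,1\}^k$, are $n\times2$ matrices with orthonormal columns, whose first columns make mutual angles of at least $\pi/3$.*

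*Proof*

*Step 1* We choose the planes. Let $q$ be the least power of 4 exceeding $2\cdot10^7k/\delta^6$. Let $\Gamma_\xi\subseteq\mathbb F_q^2$ be the graph of the polynomial $\sum_i\xi_iX^{i-1}$, and let $v_\xi\in\mathbb R^{q^2}$ be its indicator vector divided by $\sqrt q$. These are rational unit vectors. Distinct graphs share fewer than $k$ points, so distinct vectors have inner product at most $k/q\le1/2$. Put $n:=2q^2$, and let $E_\xi$ have the columns $(v_\xi,0)$ and $(0,v_\xi)$.

*Step 2* We show that the nonzero terms of (10) can be found from a coarse rounding of $x$. Let $x\ne0$, $r:=N(x)$, $\gamma:=\delta/(10\sqrt q)$, and $\theta\in[\gamma/2,\gamma]$. For either half $y\in\mathbb R^{q^2}$ of $x$, put
$$H:=\{i\in\mathbb F_q^2:\ |y_i|>\theta r\}.$$
Since $\theta r\ge\gamma\|x\|/4$, we have $|H|\le1600q/\delta^2$.

Suppose that $f_{E_\xi}(x)\ne x$. By Lemma 3, one of the halves satisfies $|\langle y,v_\xi\rangle|>\delta\|x\|/5$. Hence
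$$\sum_{i\in\Gamma_\xi}|y_i|>\delta\sqrt q\,\|x\|/5.$$
The indices outside $H$ contribute at most $q\gamma\|x\|=\delta\sqrt q\,\|x\|/10$ to this sum. By the Cauchy–Schwarz inequality, $|\Gamma_\xi\cap H|>\delta^2q/100$. By the choice of $q$, we have $(\delta^2q/100)^2>k|H|$. So the Guruswami–Sudan algorithm finds $\xi$.

We run that algorithm on both halves, keep the polynomials that come from satisfying assignments, and remove repetitions. This computation can be written, in polynomial time, as a Boolean circuit that does not depend on $\theta$. Its input consists of the $n$ bits recording whether $|x_i|>\theta r$. Its output is a list of indicator vectors of graphs $\Gamma_\xi$, padded to a fixed length with zero vectors. The listed $\xi$ are distinct, satisfy $\varphi$, and account for every nonzero term of (10).

*Step 3* We compute $F(x)$ from these bits. Represent false by $0$ and true by $r$. The Boolean operations then become $\min$, $\max$, and $\beta\mapsto r-\beta$. If $|y|\le Cr$, the product of a real number $y$ with the bit represented by $\beta$ is $\operatorname{mid}\{-C\beta,y,C\beta\}$.

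In this way a circuit can apply $E_\xi$ and $E_\xi^T$ for each listed $\xi$. The numbers to be multiplied are entries of $x$, of $E_\xi^Tx$, and of the value of $\Psi$ in (4), so a constant $C$ depending only on $\Psi$ suffices. Using circuits for $N$ and $\Psi$, we evaluate $f_{E_\xi}(x)-x$ for each entry of the list. A padding entry contributes zero. Adding these terms to $x$ gives exactly $F(x)$.

*Step 4* It remains to obtain the bits by continuous operations. Let $\Delta:=\gamma/(4n+2)$ and $\theta_j:=\gamma/2+j\Delta$. For $j=0,\dots,2n$, the number
$$\operatorname{mid}\{0,\ (|x_i|-\theta_jr)/\Delta,\ r\}$$
represents the $i$th bit for the threshold $\theta_j$, unless $\theta_jr<|x_i|<\theta_{j+1}r$. For each $i$, this exception occurs for at most one $j$.

We use $2n+1$ copies of the circuit of Step 3, one for each threshold. At least $n+1$ of them output $F(x)$. The coordinatewise median of their outputs, computed by a sorting network, is therefore $F(x)$. At $x=0$, all values in the circuit are zero, as is $F(0)$. ■

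**THEOREM 3** *Consider circuits that are promised to compute a function $f\in\mathcal P(n,\kappa)$, where $\kappa$ is fixed and $n$ is part of the input.*

(a) *If $\kappa>2$, no randomized polynomial time algorithm decides whether $\operatorname{index}(f,0)=1$, unless NP = RP.*

(b) *If $\kappa\ge K$, then under deterministic polynomial time reductions it is coNP-hard to decide whether $\operatorname{index}(f,0)=1$, and #P-hard to compute $\operatorname{index}(f,0)$.*

*Proof* (a) Apply Lemma 5 to the profile of Theorem 1, with $\varepsilon=\min\{1,\kappa-2\}$. If $\varphi$ is unsatisfiable, then $F$ is the identity. If $\varphi$ has exactly one satisfying assignment $\xi$, then $F=f_{E_\xi}$, which belongs to $\mathcal P(n,\kappa)$ and has index two. The Valiant–Vazirani theorem gives the conclusion.

(b) Apply Lemma 5 to the profile of Lemma 4. Since $1/2<\pi/6$, the closed cones of half-angle $1/2$ about the first columns of the $E_\xi$ meet only at the origin. By (3), for every formula $\varphi$ we have $F\in\mathcal P(n,K)$ and
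$$\operatorname{index}(F,0)=1+\#\{\xi:\varphi(\xi)=1\}.$$
Both assertions follow. ■

## 6 CONCLUSION

For coherently oriented $PC^1$-functions, the index condition can be dropped up to condition number 2. Beyond 2, no equivalent condition can be tested with polynomially many queries, even for piecewise linear functions. Nor can it be tested from a circuit in polynomial time, unless NP = RP.

Two questions remain open. For semismooth functions that are not $PC^1$, we have not determined the cost at $\kappa=2$ exactly, where the winding map first appears. We also do not know whether the deterministic reductions of Theorem 3(b) extend to every $\kappa>2$.
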